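# Near-Optimal Source Localization on Arbitrary Graphs, and Its Computational Limit

Claude

*Autonomous unpublished manuscript*

Can the source of a diffusion be located almost optimally when the network has cycles? Pinto, Thiran and Vetterli found the optimal estimator for trees with Gaussian delays, and proposed a heuristic for other graphs. We give an estimator that attains a fraction $1-\varepsilon$ of the optimal localization probability on every graph, for a broad class of delay laws and any number of cascades. With a fixed number of observers it runs in polynomial time, and in nearly linear time if the diameter and the observers' degrees are polylogarithmic. A second version allows any number of observers on graphs of bounded treewidth. Under a standard cryptographic assumption, some such restriction is necessary: for every $\delta>0$ there are $N$-node graphs of maximum degree three on which the optimal estimator succeeds with probability at least $N^{-\delta}$, while no polynomial-time estimator exceeds $N^{-1+\delta}$.

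---

An infection or a rumor can usually reach a given person along many routes. A monitor sees only the outcome of the race between these routes, so the likelihood of a candidate source is an average over exponentially many histories. Trees avoid this difficulty, but most contact networks are far from being trees.

The problem of locating a source from a few timed observations was posed in [1], whose main result is a closed form for the optimal estimator on trees with Gaussian delays. On other graphs, [1] applies that formula to breadth-first search trees, without a guarantee. Later work accelerated this heuristic [2], corrected it for competing paths [3], and treated non-Gaussian delays on trees by least squares [4]; see [5] for a recent review. Belief propagation is exact on trees in discrete time [6]. Sampling estimators apply to graphs with cycles [7–9], but we know of no bound on the time they need to approach optimal performance. Existing hardness results concern other tasks: placing observers [10], optimizing over spreading trees [11], and computing passage-time distributions exactly [12]. In this letter, we bound the *probability of correct localization* achievable in a given running time, from both sides.

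We use the network model of [1]. The graph $\mathcal G$ is known and connected, with $N$ nodes, $L$ edges and diameter $D$. The source $s^*$ is uniform over the nodes and starts at an unknown time. Information crosses edge $e$ after a positive delay $\theta_e$, and the delays are independent. Their densities $f_e$ are known and may differ; we write $\bar F_e(u)=\mathbf P(\theta_e>u)$. We choose the time unit so that $f_e\le1$, and assume that for some $\beta\geq1$,

$$
f_e\text{ has total variation at most }\beta,\qquad \mathbf E\,e^{\theta_e/\beta}\le2. \tag{1}
$$

This includes truncated Gaussian, exponential and uniform delays. Arithmetic operations, drawing a delay, and evaluating $f_e$ or $\bar F_e$ have unit cost.

Each of the $K$ observers $o\in O$ records the time $t_o$ and the direction $v_o$ of its *first* arrival. Because the starting time is unknown, the observation is $y=(\mathbf d,\mathbf v)$, where $d_o=t_o-t_{o_1}$. All our results also hold if directions are not recorded. The source emits $C\geq1$ independent cascades, each with its own starting time. If $\ell_s$ is the density of $y$ given $s^*=s$, the largest possible localization probability $P_{\rm loc}$ is

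$$
P_{\rm opt}=\frac1N\int\max_s\prod_{c=1}^C\ell_s(y_c)\,dy_1\cdots dy_C, \tag{2}
$$

where integrals over $y$ include sums over directions. Since $P_{\rm opt}$ can be as small as $1/N$, we seek a *relative* guarantee. For $0<\varepsilon<1$, set

$$
\alpha=\frac{\varepsilon}{8C},\qquad W=1+\beta\Big(D+1+\ln\frac{3N^2}{\alpha}\Big).
$$

Our estimators simulate all delays except the last step into a chosen set $X\supseteq O$, and treat that step exactly. Let $\Delta$ be one plus the largest degree in $X$. We first make three changes that preserve the law of $y$.

- Each node of $X$ receives a pendant leaf, with the delay law of any existing edge, which replaces it as a candidate source. All $N$ candidates then lie outside $X$.
- The source starts at a time $\theta_0$ that is uniform on $[0,1]$.
- The two orientations of each edge receive independent delays. This is harmless because only the orientation leaving the endpoint informed first can produce a first arrival.

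Call an arc an *entry arc* if its head is in $X$, and an *inner arc* otherwise. The *inner delays* are $\theta_0$ and the delays of inner arcs. Let $\operatorname{dist}$ denote passage time along inner arcs. For an entry arc $e$ from $p$ to $x$, and $\mathbf t\in\mathbb R^X$, define

$$
z_e(\mathbf t)=\min_{x'\in X\setminus\{x\}}\{t_{x'}+\operatorname{dist}(x',p)\},\qquad
a_e^s(\mathbf t)=\min\{\theta_0+\operatorname{dist}(s,p),\,z_e(\mathbf t)\}.
$$

Given one entry arc $v_x$ for each $x\in X$, let $g_e=f_e$ if $e=v_x$ and $g_e=\bar F_e$ otherwise. Put

$$
\Phi_s(\mathbf t,\mathbf v)=\prod_{x\in X}\ \prod_{e\text{ into }x}g_e\big(t_x-a_e^s(\mathbf t)\big). \tag{3}
$$

Now take $X=O$. For each cascade, draw $M$ fresh independent copies of the inner delays and of a time $u$ uniform on $[0,W]$. Compute

$$
\tilde\ell_s(y)=\frac WM\sum_{i=1}^M\Phi^{(i)}_s(u_i+\mathbf d,\mathbf v),\qquad
\hat s=\operatorname*{argmax}_s\prod_{c=1}^C\tilde\ell_s(y_c). \tag{4}
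$$

We set $\tilde\ell_s(y)=0$ if some $|d_o|>W$, and we sum over $\mathbf v$ if directions are not recorded.

*Proposition 1 (Near-Optimal Estimation in General Graphs):* On every graph, the estimator (4) with $M=\lceil4\alpha^{-2}(2\Delta W)^K(1+\ln2N)\rceil$ achieves

$$
P_{\rm loc}\ge(1-\varepsilon)P_{\rm opt}
$$

in time $O\big(C^3\varepsilon^{-2}K\Delta\,(2\Delta W)^K\,L\log^2N\big)$.

The proof is in Secs. S1 and S2. The ingredients of (4) are classical: conditional Monte Carlo [13], the product form of cascade likelihoods [14], and backward searches that serve all candidates at once [15]. The guarantee comes from bounding the error of the *largest* likelihood, integrated over all observations. Many individual likelihoods are too small to estimate accurately, but they contribute little to (2).

For fixed $K$ and $\beta$, the time is polynomial on all graphs. If $D,\Delta,C$ and $1/\varepsilon$ are also polylogarithmic in $N$, it is $L\operatorname{polylog}N$. In this regime it remains polynomial up to $K=O(\log N/\log\log N)$.

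We next allow many observers. A *skeleton* consists of a set $X\supseteq O$ of $n$ nodes and at most $n$ subsets of $X$, called bags, arranged on a tree so that:

1. the bags containing any given node of $X$ form a nonempty subtree;
2. every edge within $X$ lies in a bag;
3. the neighbors of every component of $\mathcal G-X$ lie in a single bag.

This is a torso tree decomposition [16]. The components of $\mathcal G-X$ are unrestricted.

*Proposition 2 (Effect of Network Structure):* Given a skeleton whose bags have at most $\kappa$ nodes, there is an estimator achieving $P_{\rm loc}\ge(1-\varepsilon)P_{\rm opt}$ in time

$$
L\cdot(Cn\Delta W/\varepsilon)^{O(\kappa^2)}.
$$

The proof is in Sec. S3. On a tree, let $X$ consist of the observers and the branching nodes of the subtree spanning them; then $n\le2K$ and $\kappa\le2$. Given a rooted tree decomposition of $\mathcal G$ of width $\omega$, mark one bag per observer and close the marked set under lowest common ancestors. Uniting each marked bag with its nearest marked ancestor, and merging nested neighbors, gives a skeleton with $n\le2K(\omega+1)$ and $\kappa\le2\omega+2$. Table 1 summarizes the consequences.

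Table 1. Guarantees for fixed $\beta$, $C$ and $\varepsilon$.

| Graph | Observers | Delays | $P_{\rm loc}/P_{\rm opt}$ | Time |
|---|---|---|---|---|
| Tree [1] | any | Gaussian | $1$ | $O(N)$ for fixed $K$ |
| Any [1] | any | Gaussian | no guarantee | $O(N^3)$ for fixed $K$ |
| Any | fixed $K$ | (1) | $\ge1-\varepsilon$ | polynomial |
| Polylogarithmic $D,\Delta$ | fixed $K$ | (1) | $\ge1-\varepsilon$ | $L\operatorname{polylog}N$ |
| Bounded treewidth | any | (1) | $\ge1-\varepsilon$ | polynomial |
| Bounded treewidth; $D,\Delta=N^{o(1)}$ | $K=N^{o(1)}$ | (1) | $\ge1-\varepsilon$ | $L\,N^{o(1)}$ |

Lastly, we ask whether polynomial time can suffice on all graphs with all observer sets. A *local pseudorandom generator* is a family of maps $\Gamma_k:\{0,1\}^k\to\{0,1\}^{k+1}$ with two properties. Each output bit depends on $O(1)$ input bits. Moreover, every polynomial-size circuit family has advantage $k^{-\omega(1)}$ in distinguishing $\Gamma_k(\text{uniform})$ from a uniform string. Applebaum, Ishai and Kushilevitz [17] proved that such generators exist if there is a pseudorandom generator computable in $\mathrm{NC}^1$. This follows, for example, from the standard hardness assumption for factoring.

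*Proposition 3 (Computational Limit of Localization):* Suppose that a local pseudorandom generator exists. Fix $0<\delta<1$, let $C=1$, and let the delays be i.i.d. with any fixed bounded density that has a finite exponential moment. There is a sequence of graphs with $N\to\infty$, maximum degree three, observers at leaves, and $K,D\le N^\delta$, such that

$$
P_{\rm opt}\ge N^{-\delta},\qquad\text{whereas}\qquad P_{\rm loc}\le N^{-1+\delta}
$$

for every polynomial-size estimator and all large $N$.

Here an estimator is a randomized Boolean circuit that reads polynomially many bits of $y$. It may depend arbitrarily on the graph, so unlimited preprocessing does not help. A blind guess attains $P_{\rm opt}/N$ on every graph, so the worst-case approximation ratio of efficient estimators is $N^{1-o(1)}$.

The proof is in Sec. S4. Intuitively, the network encrypts the name of the source, using its own random delays as the key. Arrival times are monotone in the delays, so they cannot directly compute the negations that encryption needs. We add the same large monotone term to every arrival time, and the unknown starting time then hides this term. This adapts the slice-function idea of monotone circuit theory [18].

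To conclude, near-optimal localization requires neither a tree nor Gaussian delays, but it can be computationally infeasible when both the observers and the cycles are numerous. On Gaussian trees, the formula of [1] remains exact and faster than our estimators. Several questions are open. We do not know whether the factor $(2\Delta W)^K$ can be replaced by a function of $K$ times a fixed polynomial in $N$. The graphs of Proposition 3 are also highly structured, and randomly placed observers may be easier to handle.

---

# Supplemental Material

## S1. Approximating the Likelihood

*Lemma 1:* Suppose that random nonnegative functions $\tilde\ell_s$ and $r$, independent of the data, satisfy

$$
|\tilde\ell_s(y)-\ell_s(y)|\le\alpha\ell_s(y)+r(y)\ \text{ for all }s,y,\qquad \mathbf E\int r\le\alpha.
$$

Use an independent copy for each cascade. Then maximizing $\prod_c\tilde\ell_s(y_c)$ achieves $P_{\rm loc}\ge(1-\varepsilon)P_{\rm opt}$.

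*Proof.* Let $Z_j$ be the integral in (2) with $j$ cascades. Extra cascades can be ignored, so $1=Z_0\le\dots\le Z_C$. We have

$$
\Big|\prod_c\tilde\ell_s(y_c)-\prod_c\ell_s(y_c)\Big|\le\prod_c\big[\ell_s(y_c)+\alpha\ell_s(y_c)+r_c(y_c)\big]-\prod_c\ell_s(y_c).
$$

Expand the right side. For a term with $i$ factors $\alpha\ell_s$ and $j$ factors $r_c$, the maximum over $s$ has expected integral at most $\alpha^{i+j}Z_{C-j}\le\alpha^{i+j}Z_C$. The total is at most $[(1+2\alpha)^C-1]Z_C\le\varepsilon Z_C/2$. Maximizing an approximation loses at most twice its largest error, so $NP_{\rm loc}\ge(1-\varepsilon)Z_C$. ∎

We use the convention $f_e=0$ and $\bar F_e=1$ on $[-\infty,0]$.

*Lemma 2:* Let $Y\subseteq X$. For each entry arc $e$ into $x\in Y$, let

$$
a_e(\mathbf t)=\min\Big\{c_e,\ \min_{x'\in Y\setminus\{x\}}(t_{x'}+c_{x'e})\Big\},
$$

with constants $c_e\in(-\infty,\infty]$ and $c_{x'e}\in[0,\infty]$. Consider the equations $t_x=\min_{e\text{ into }x}\{a_e(\mathbf t)+\theta_e\}$ for $x\in Y$, and let $v_x$ be the minimizing arc. On the event that a finite solution exists, $(\mathbf t,\mathbf v)$ has density

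$$
\prod_{x\in Y}\prod_{e\text{ into }x}g_e(t_x-a_e(\mathbf t)).
$$

In particular, this product has total mass at most one.

*Proof.* These are shortest-path equations with positive lengths, so they have at most one finite solution. Fix $\mathbf v$. For the same reason, the piecewise linear map $\mathbf t\mapsto(t_x-a_{v_x}(\mathbf t))_x$ is injective where all its components are positive. On each linear piece, component $x$ depends on $t_x$ and at most one smaller coordinate. Its Jacobian is therefore triangular with unit diagonal, after ordering the coordinates by time. Changing variables from $(\theta_{v_x})_x$ to $\mathbf t$ gives the factors $f_{v_x}$. Every other arc must satisfy $\theta_e>t_x-a_e(\mathbf t)$, which gives the factors $\bar F_e$. ∎

Splitting a fastest route at its last earlier visit to $X$ shows that the true arrival times solve these equations with $Y=X$ and $a_e=a_e^s$. Hence the joint density of $(t_x,v_x)_{x\in X}$ is

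$$
p_s(\mathbf t,\mathbf v)=\mathbf E\,\Phi_s(\mathbf t,\mathbf v),
$$

the expectation being over the inner delays.

Each $t_x$ is at most $1$ plus a sum of at most $D+1$ delays. By (1), Markov's inequality and a union bound,

$$
\mathbf P_s\big(\mathbf t\notin[0,W]^X\big)\le N\,2^{D+1}e^{-(W-1)/\beta}\le\frac{\alpha}{3N}. \tag{S1}
$$

## S2. Proof of Proposition 1

Let $\Omega=\{y:\max_o|d_o|\le W\}$ and $\ell'_s=\mathbf E\tilde\ell_s$. The true likelihood is $\ell_s(y)=\int_{\mathbb R}p_s(u+\mathbf d,\mathbf v)\,du$. On $\Omega$, the function $\ell'_s$ is the same integral restricted to $[0,W]$. Thus $\ell'_s\le\ell_s$, and (S1) gives $\sum_s\int(\ell_s-\ell'_s)\le\alpha/3$.

Each value $\tilde\ell_s(y)$ is an average of $M$ independent variables in $[0,b]$. With directions, $b=W$ and $|\Omega|\le\Delta^K(2W)^{K-1}$. Without them, $b=W\Delta^K$ and $|\Omega|=(2W)^{K-1}$. In both cases $b|\Omega|\le(2\Delta W)^K$.

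By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|\tilde\ell_s-\ell'_s|\le\sqrt{\frac{2b\ell'_sx}{M}}+\frac{2bx}{3M}\le\alpha\ell'_s+\frac{2bx}{\alpha M}.
$$

Let $r_0=\max_s(|\tilde\ell_s-\ell'_s|-\alpha\ell'_s)_+$, which vanishes outside $\Omega$. A union bound over $s$ and integration over $x$ give

$$
\mathbf Er_0(y)\le\frac{2b(1+\ln2N)}{\alpha M},\qquad\text{so}\qquad\mathbf E\int r_0\le\frac\alpha2.
$$

Lemma 1 now applies with $r=r_0+\sum_s(\ell_s-\ell'_s)$.

For one sample, run Dijkstra's algorithm backward from the tail of each of the at most $K\Delta$ entry arcs. This gives every distance in (3), for all candidates, in time $O(K\Delta L\log N)$. After computing the $z_e$, each $\Phi_s$ costs $O(K\Delta)$. So does its sum over $\mathbf v$, which factorizes over observers. There are $CM$ samples in total. ∎

## S3. Proof of Proposition 2

*Factorization.* Assign each component of $\mathcal G-X$, with its incident arcs, to a bag containing its neighbors. Assign each edge within $X$ to a bag containing it. The objects assigned to bag $B_b$ form *piece* $b$, and $\theta_0$ belongs to the piece containing the source.

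Let $\phi_{b,s}$ be the expectation of the product of those factors of (3) whose arcs lie in piece $b$. Different pieces use independent delays, so

$$
p_s=\prod_b\phi_{b,s}.
$$

The function $\phi_{b,s}$ takes values in $[0,1]$ and involves only $(t_x,v_x)_{x\in B_b}$. It is the same for all $s$ outside piece $b$.

*The estimator.* Put

$$
V=(\Delta(W+1))^\kappa,\qquad h=\frac{\alpha}{12n^3\kappa\Delta\beta V^2},\qquad M=\lceil5n^4V^4\alpha^{-2}\ln2N\rceil.
$$

Let $\hat\phi_{b,s}$ be the empirical version of $\phi_{b,s}$, from $M$ samples drawn independently in each piece. For each $x\in X$, choose an independent, uniformly shifted grid of spacing $h$. Let $[\mathbf t]$ denote rounding down to these grids. Define

$$
\tilde p_s(\mathbf t,\mathbf v)=\prod_b\hat\phi_{b,s}([\mathbf t],\mathbf v)\quad\text{for }\mathbf t\in[0,W]^X,
$$

and $\tilde p_s=0$ elsewhere. Obtain $\tilde\ell_s(y)$ by substituting $t_o=u+d_o$ and integrating out $u$ and all unobserved coordinates. By Lemma 1, it suffices to prove

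$$
\mathbf E\sum_{\mathbf v}\int\max_s|\tilde p_s-p_s|\,d\mathbf t\le\alpha. \tag{S2}
$$

By (S1), the region outside $[0,W]^X$ contributes at most $\alpha/3$.

*Changing one factor.* For fixed $\mathbf t$, the point $[\mathbf t]$ has the law of $\mathbf t-\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on $[0,h]^X$. We may therefore fix $\boldsymbol\xi$ and compare $\prod_b\phi_{b,s}(\mathbf t)$ with $\prod_b\hat\phi_{b,s}(\mathbf t-\boldsymbol\xi)$.

First shift one coordinate at a time, in one factor at a time, using at most $n^2$ steps. Then replace one $\phi_b$ at a time by $\hat\phi_b$, using at most $n$ steps. After translating by the shifts already completed, each step is integrated over a subset of $[-1,W]^X$.

Suppose a step changes factor $b$ by $\eta_s$. We claim that it contributes to (S2) at most

$$
nV\ \mathbf E\sum_{\mathbf v_{B_b}}\int_{[-1,W]^{B_b}}\max_s|\eta_s|. \tag{S3}
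$$

Consider the sources in one piece $c$, and put $Y=X\setminus(B_b\cup B_c)$. In every factor other than $b$, bound by one each $g_e$ whose head lies outside $Y$. What remains is an average, over true or sampled inner delays, of the product of the $g_e$ with heads in $Y$. None of these arcs lies in piece $b$ or $c$, so this average does not depend on $s$.

Fix the coordinates outside $Y$. A coordinate that is being shifted lies in $B_b$, since otherwise $\eta_s=0$. Thus the remaining product has the form in Lemma 2, with the fixed coordinates absorbed into the constants $c_e$. Its mass over the coordinates in $Y$ is at most one. The coordinates in $B_c\setminus B_b$ have volume at most $V$. Summing over $c$ proves (S3).

*Sampling steps.* Hoeffding's maximal inequality gives $\mathbf E\max_s|\eta_s|\le\sqrt{\ln(2N)/(2M)}$ at every point. By (S3), these steps contribute at most

$$
n^2V^2\sqrt{\ln(2N)/(2M)}\le\alpha/3.
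$$

*Shifting steps.* Let $\omega_e(u)=\sup_{|u'-u|\le h}|g_e(u')-g_e(u)|$. By (1), $\int\omega_e\le2\beta h$. A shift changes each argument $t_x-a_e^s$ by at most $h$. Summing over the entry arcs $e=(p,x)$ of piece $b$, we get

$$
|\eta_s|\le\sum_e\Big[\mathbf E\,\omega_e\big(t_x-\theta_0-\operatorname{dist}(s,p)\big)+\mathbf E\,\omega_e\big(t_x-z_e(\mathbf t)\big)\Big].
$$

The first expectation is at most $2\beta h$ for every $s$, because $\theta_0$ is uniform on $[0,1]$. The second does not depend on $s$. Its integral over $t_x$ is at most $2\beta h$, because $z_e$ does not involve $t_x$.

A piece has at most $\kappa\Delta$ entry arcs. By (S3), the shifting steps contribute at most $4n^3\kappa\Delta\beta hV^2=\alpha/3$. This proves (S2).

*Complexity.* Each sample needs at most $n\Delta$ backward searches. A bag has at most $T=(\Delta(W/h+2))^\kappa$ grid states. We tabulate $\hat\phi$ once for each candidate in its own piece, and once for each piece without a source. This makes at most $N+n$ tables.

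As a function of $u$, the integrand is constant on each of $O(KW/h)$ intervals. For each interval and each piece $c$, run the sum-product algorithm on the tree of bags rooted at $c$, weighting unobserved grid cells by their lengths within $[0,W]$. This gives the total weight of the other factors for every state of $B_c$. Each candidate in piece $c$ then costs $O(T)$ further operations.

Since $\beta,\ln N\le W$, the quantities $M$, $1/h$ and $T$ are all $(Cn\Delta W/\varepsilon)^{O(\kappa^2)}$. The stated bound follows. ∎

## S4. Proof of Proposition 3

Rescale time so that the mean delay is one. Limits are taken as $k\to\infty$, constants may depend on $\delta$, $\Gamma$ and the delay law, and $\tilde O$ hides powers of $\log k$.

### A. The encoding

A *block* has a message bit $x$ and $m=2k^2+k$ key bits. The key consists of $k$ seeds of length $k$ and a string of length $k^2+k$. If $x=0$, the block outputs the images of the seeds under $\Gamma_k$. If $x=1$, it outputs the string.

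For a uniform key, the output is pseudorandom for either value of $x$, by a hybrid argument. Nevertheless, testing membership in the range of the generator recovers $x$ with error at most $2^{-k}$. Each output bit is a multilinear integer polynomial in $O(1)$ input bits. We use $q\le k$ blocks.

Let $\lambda=k^\nu$, where the integer $\nu\ge9$ is chosen below, and set $w=\lambda^{12}$ and $\tau=\lambda^{14}/k^3$. Represent each input bit $i$ by a real variable $y_i$, and define the *ramps*

$$
\xi_{i,a}=\min\{1,\max\{0,(y_i-a\tau)/w\}\}.
$$

For a message bit, substitute $\xi_{i,0}$. For a key bit, substitute $\sum_{|a|\le2k^6}(-1)^a\xi_{i,a}$. If all its ramps are Boolean and $|y_i|<2k^6\tau$, this sum indicates whether $\lfloor y_i/\tau\rfloor$ is even.

Output $j$ becomes a polynomial $\sum_Sc_{jS}\prod_{(i,a)\in S}\xi_{i,a}$ of bounded degree with integer coefficients. Define

$$
F_j=\sum_Sc_{jS}\min_{(i,a)\in S}\xi_{i,a},
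$$

where the empty minimum is one. Then $F_j$ equals the output bit whenever the ramps of its block are Boolean. Add a dummy output $F_0=0$.

Let $\mathcal S$ be the family of sets $S$ that occur, let $c_*=\max|c_{jS}|$, and let $J=2c_*|\mathcal S|$. Choose $\nu$ so that, for all $q\le k$, both $J$ and the numbers of inputs and outputs are at most $\lambda$. Finally, take $q=\lceil(75/\delta)\log_2\lambda\rceil$.

### B. The graph

A *wire* is a path of specified length. A *junction* is a balanced binary tree with one leaf for each incident wire. We build a core and three layers.

- **Core.** There are junctions $p_0,\dots,p_q$, and a junction $s_{\mathbf b}$ for each $\mathbf b\in\{0,1\}^q$. Join $s_{\mathbf b}$ to $p_0$ by a wire of length $4\lambda^{15}$, and to $p_l$ by one of length $(3+2b_l)\lambda^{15}$.
- **Layer 1.** There is a junction for each input bit, and a reference junction $*$. The message junction of block $l$ is wired to $p_l$, and all the others are wired to $p_0$. These wires have length $\lambda^{28}$.
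- **Layer 2.** Each $S\in\mathcal S$ has two junctions $S^0$ and $S^1$, wired to $*$ with lengths $\lambda^{16}$ and $\lambda^{16}+w$, respectively. For every $(i,a)\in S$, both are wired to junction $i$ with length $\lambda^{16}-a\tau$.
- **Layer 3.** Each output $j$, including the dummy, has $\lambda^{26}$ junctions. Each of them has $c_*+c_{jS}$ wires to $S^1$ and $c_*-c_{jS}$ wires to $S^0$, for every $S$. This makes $J$ wires, all of length $\lambda^{46}$. An observer leaf is attached to its root.

The maximum degree is three, $K\le\lambda^{27}$, and $D=O(\lambda^{46})$. There are $O(\lambda^{74})$ nodes outside the core, and $N=\Theta(2^qq\lambda^{15})$. Thus $N$ is polynomial in $k$, and $N^\delta\ge\lambda^{75}$.

### C. Arrival times

Fix a source $s$ in the core. The observers' directions are then constant. Call the delays *typical* if every edge delay is at most $\ln^2N$ and every wire of length $l$ has passage time within $\sqrt l\ln^2N$ of $l$. By Bernstein's inequality, this has probability $1-O(N^{-2})$.

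For typical delays, the core is informed within time $O(\lambda^{15})$. By induction, the junctions of each layer are informed within a window of width $O(\lambda^{15})$, or $\tilde O(\lambda^{23})$ for Layer 3. Indeed, every route to a layer must cross a wire from the preceding one, and every junction has such a wire. Each window is much shorter than any wire meeting its layer, and the core's window is much shorter than any wire leaving it. Hence fastest routes to observers cross the layers once, in order.

Let $\pi_l$ be the passage time within the core from $s$ to the root of $p_l$. Let $Y_i$ and $Y_*$ be the centered passage times of the Layer 1 wires. Define

$$
y_i=\begin{cases}Y_i-Y_*,&i\text{ a key bit},\\ Y_i-Y_*+\pi_l-\pi_0,&i\text{ the message bit of block }l.\end{cases}
$$

Up to a common shift and an error $\tilde O(\lambda^8)$, the junctions $S^0$ and $S^1$ are informed at times

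$$
A_S^0=\min\Big\{0,\min_{(i,a)\in S}(y_i-a\tau)\Big\},\qquad A_S^1=\min\Big\{w,\min_{(i,a)\in S}(y_i-a\tau)\Big\}.
$$

These times are $O(\lambda^{15})$, and $A^1_S-A^0_S=w\min_{(i,a)\in S}\xi_{i,a}$. Their average over the $J$ wires of a junction for output $j$ is therefore

$$
\frac{c_*}J\sum_S(A_S^0+A_S^1)+\frac wJF_j.
$$

The first term does not depend on $j$. Consequently, for typical delays, an observer $o$ of output $j$ is informed at time

$$
t_o=T+\frac wJF_j+\min_{h\le J}(u_{oh}+Z_{oh}). \tag{S4}
$$

Here the $Z_{oh}$ are the i.i.d. centered passage times of the Layer 3 wires. The common shift $T$ and the $u_{oh}$ are functions of the other delays, and

$$
\max_h|u_{oh}|=O(\lambda^{15}),\qquad \bar u_o:=\frac1J\sum_hu_{oh}=\tilde O(\lambda^8).
$$

Let $\mathbf Q_s$ be the idealized model given by (S4) with $T$ and all $u_{oh}$ set to zero.

*Lemma 3:* Uniformly over core sources $s$ and events $E$ determined by $\mathbf d$,

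$$
\mathbf P_s(E)=O\big(\mathbf Q_s(E)+N^{-2}\big).
$$

*Proof.* Condition on typical values of all delays outside the Layer 3 wires. The shift $T$ does not affect $\mathbf d$. Let $\sigma=\Theta(\lambda^{23})$ be the standard deviation of $Z=Z_{oh}$, and let $g$ be the density of $Z/\sigma$. By Bernstein's inequality, we can choose $\rho=O(\sqrt{\log\lambda})$ with $\mathbf P(|Z|/\sigma>\rho-1)\le N^{-4}$.

The delay density is bounded and has all moments, so the Edgeworth expansion for densities applies [19, Sec. XVI.2, Thm. 2]. For any fixed $A$, it gives, uniformly in $z$,

$$
g(z)=\varphi(z)\big(1+\lambda^{-23}R(z)\big)+O(\lambda^{-A}).
$$

Here $\varphi$ is the standard normal density, and $R$ is a polynomial of bounded degree with bounded coefficients. On $|z|\le\rho+1$ we have $\varphi(z)\ge\lambda^{-O(1)}$. Taking $A$ large, we obtain on this interval

$$
g=e^{\psi}\big(1+O(\lambda^{-20})\big),\qquad \psi',\psi''=\tilde O(1),
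$$

where $\psi=\ln[\varphi\,(1+\lambda^{-23}R)]$.

Fix an observer and apply a uniform random permutation $\varpi$ to the $J$ numbers $(u_{oh}+Z_{oh})/\sigma$. This leaves their minimum unchanged. On the cube $B=[-\rho,\rho]^J$, their density relative to the idealized one is

$$
\begin{aligned}
\Lambda(\mathbf z)&=\mathbf E_\varpi\prod_h\frac{g(z_h-u_{o\varpi(h)}/\sigma)}{g(z_h)}\\
&=1-\frac{\bar u_o}{\sigma}\sum_h\psi'(z_h)+\tilde O\Big(\frac{J^2\lambda^{30}}{\sigma^2}+J\lambda^{-20}\Big)=1+\tilde O(\lambda^{-14}).
\end{aligned}
$$

Both laws give $B$ probability at least $1-JN^{-4}$.

We finish with the Rényi-divergence argument familiar from cryptography [20]. Put $p=\ln N$. On $B$ we have $\Lambda^p\le1+p(\Lambda-1)+p^2(\Lambda-1)^2$. Also $\mathbf E_{\mathbf Q}[\Lambda\mathbf 1_B]\le1$. Hence

$$
\mathbf E_{\mathbf Q}[\Lambda^p\mathbf 1_B]\le1+pJN^{-4}+\tilde O(\lambda^{-28})=1+\tilde O(\lambda^{-28}).
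$$

The $K\le\lambda^{27}$ observers are conditionally independent in (S4), so the product of these bounds is $1+o(1)$. By Hölder's inequality, the conditional probability of $E$ under (S4) is at most $KJN^{-4}+2Q^{1-1/p}$, where $Q$ is its conditional probability in the idealized model.

Finally, $Q^{1-1/\ln N}\le e^2(Q+N^{-2})$. Average over the conditioning and add the probability of atypical delays. ∎

### D. The law of the input bits

Condition on the core delays and on $Y_*$, with $|Y_*|\le k^3\lambda^{14}$. This bound fails with probability $O(N^{-2})$. The $y_i$ are now independent. Each has density $O(\lambda^{-14})$, by the local limit theorem. By the Berry–Esseen theorem, its distribution function is within $O(\lambda^{-14})$ of a Gaussian one with standard deviation $\Theta(\lambda^{14})$ [19].

For a key bit, some ramp is non-Boolean with probability $O(k^6w/\lambda^{14})=O(k^{-3})$. The event $|y_i|\ge2k^6\tau$ has probability $O(N^{-2})$. Shifting the Gaussian by $\tau$ reverses the parity of $\lfloor y_i/\tau\rfloor$, and changes its law by $O(k^{-3})$ in total variation. The Berry–Esseen errors over all thresholds sum to $O(k^6\lambda^{-14})$. Thus each value of the key bit occurs, with Boolean ramps, with probability at least $\frac12-O(k^{-3})$.

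It follows that the key ramps of a block have law

$$
(1-\gamma)\mu+\gamma\mu',\qquad\gamma=\Theta(1/k),
$$

where under $\mu$ the ramps are Boolean and the key is uniform. The probability measures $\mu$ and $\mu'$ depend on $Y_*$, but not on $s$ or the core delays.

The message ramp has atoms at $0$ and $1$, and density $O(\lambda^{-2})\le\gamma$ between them. Let $U$ be the uniform law on $[0,1]$, and let $\delta_0,\delta_1$ be point masses. The law of all the ramps in a block is then at most

$$
\mathrm{Ber}\otimes\mu+\chi,\qquad\chi=\gamma\big[U\otimes\mu+(\delta_0+\delta_1+U)\otimes\mu'\big], \tag{S5}
$$

for some Bernoulli law $\mathrm{Ber}$. Only $\mathrm{Ber}$ depends on $s$ and the core delays. The measure $\chi$ has mass $4\gamma$.

### E. The optimal estimator

Let $s$ be the root of $s_{\mathbf b}$. For typical delays, its fastest routes to $p_0,\dots,p_q$ use the direct wires, since a route with three core wires takes time at least $(9-o(1))\lambda^{15}$. The message variable of block $l$ therefore equals $(2b_l-1)\lambda^{15}+\tilde O(\lambda^{14})$, and its ramp equals $b_l$. With probability $1-O(q\gamma)=1-o(1)$, all keys are drawn from $\mu$. The $F_j$ are then a correct encoding of $\mathbf b$.

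Average the times of the observers of output $j$, and subtract the corresponding average for the dummy output. This statistic depends only on $\mathbf d$. Under $\mathbf Q_s$, given the $F_j$, it has mean $wF_j/J$. Its variance is $\tilde O(\lambda^{46-26})$, because $\mathbf E\max_hZ_{oh}^2=\tilde O(\lambda^{46})$.

Since $w/J\ge\lambda^{11}$, Chebyshev's inequality and a union bound show that thresholding recovers all outputs with probability $1-\tilde O(1/\lambda)$. Exhaustive search over seeds then recovers $\mathbf b$, with further error at most $q2^{-k}$. By Lemma 3, this procedure also fails with probability $o(1)$ under $\mathbf P_s$. Therefore

$$
P_{\rm opt}\ge(1-o(1))\frac{2^q}{N}=\Omega\Big(\frac1{q\lambda^{15}}\Big)\ge N^{-\delta}.
$$

### F. Efficient estimators

Let $\hat s$ be a polynomial-size estimator, and let $s$ be any core node. Condition as in part D. Bound the joint law of the blocks by the product of the measures (S5), and expand this product. The terms have total mass $(1+4\gamma)^q=O(1)$.

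In each term, replace the outputs of all blocks of type $\mathrm{Ber}\otimes\mu$ by uniform bits. For large $k$, this changes the normalized probability of $\hat s=s$ by at most $N^{-2}$, uniformly over $s$, the term and the conditioning.

To see this, suppose otherwise. By averaging, we can fix the message bits, the blocks of type $\chi$, all the $Z_{oh}$, and the estimator's coins, while preserving the difference. In the idealized model, each entry of $\mathbf d$ then takes one of at most four values, selected by two output bits. Hardwiring these values, to the precision read by $\hat s$, gives a circuit of size polynomial in $k$. A hybrid argument over at most $qk$ seeds yields a distinguisher for $\Gamma_k$ with advantage at least $N^{-2}/(qk)$. This contradicts the assumption.

After the replacement, the measure on observations depends only on $Y_*$, whose law does not depend on $s$. Averaging over $Y_*$ gives a single measure $\mathbf Q^\circ$, of mass $O(1)$, such that

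$$
\mathbf Q_s(\hat s=s)\le\mathbf Q^\circ(\hat s=s)+O(N^{-2})
$$

for every core node $s$. The events $\{\hat s=s\}$ are disjoint. Applying Lemma 3 for each value of the coins and summing over $s$, we obtain

$$
\sum_{s\in\text{core}}\mathbf P_s(\hat s=s)=O(1).
$$

Each of the $O(\lambda^{74})$ remaining sources contributes at most one. Hence $P_{\rm loc}=O(\lambda^{74}/N)\le N^{-1+\delta}$ for large $k$. ∎
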